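\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,a4}

\def\SX{\mathscr{X}}
\def\SC{\mathscr{C}}
\def\SH{\mathcal{H}}
\def\Xb{\mathbf{X}}
\def\R{\mathbb{R}}
\def\dd{\mathrm{d}}
\def\MMD{\mathsf{MMD}}
\def\CR{\mathsf{CR}}
\def\dist{\mathrm{dist}}
\def\supp{\mathrm{supp}}
\def\ab{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\cb{\mathbf{c}}
\def\eb{\mathbf{e}}
\def\tu{\widetilde{u}}
\newcommand{\carre}{\mbox{}~\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\em #1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Greedy MMD minimisation as greedy packing: quasi-uniform designs, Voronoi quantisation and a sharp smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the geometry of the designs obtained by greedy minimisation of a Maximum Mean Discrepancy (MMD) with optimal weights, for a Mat\'ern kernel of order $\nu$ in any dimension. On the torus, and on the cube with reflecting boundary, these algorithms are relaxed versions of greedy packing, although no constraint keeps their points apart. For kernel herding with re-optimised weights this holds for every $\nu$. For Sequential Bayesian Quadrature (SBQ) it holds when $\nu\le2$, and it fails for every $\nu>2$, where the next point can collapse onto a point of the current design. For a uniform target, the packing property gives quasi-uniform nested designs with weights of size $O(1/n)$. For any doubling target, each $n$-point design is within a constant factor of the best $n$-point Voronoi quantiser, of order $2\nu$ for herding and of order $\nu$ for SBQ. A two-sided version of herding attains Zador's rate on $\R^d$ for every target with an exponential moment.
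\end{abstract}

{\small {\bf keywords} Maximum Mean Discrepancy; sequential Bayesian quadrature; kernel herding; space-filling design; quasi-uniformity; Voronoi quantisation}

\section{Introduction and motivation}

\paragraph{Background.}
Greedy MMD minimisation is used both to quantise a probability measure $\mu$ and to build nested space-filling designs (Pronzato and Zhigljavsky, 2020). Pronzato (2021) compares the main algorithms. In his experiments the smallest errors come from SBQ (Husz\'ar and Duvenaud, 2012) and from kernel herding with Integrated Weight Optimisation (IWO), and he recommends the latter for small budgets. He also observes that a smaller MMD can come with a larger covering radius, and he leaves Voronoi quantisation aside as a separate subject. This raises the question of where these algorithms put their points.

Their error is now well understood. For kernels of Sobolev smoothness $s$ and doubling measures, Karvonen and Santin (2026) prove that SBQ reaches an MMD of order $n^{-s/d}$, and they bound the $\mu$-average of the kriging standard deviation. Averaged bounds of this kind exclude neither clusters nor isolated large holes. Quasi-uniformity is known for greedy maximisation of the kriging variance, which ignores $\mu$, and for target-dependent rules that are \emph{stabilised} by forbidding points of small variance (Santin and Haasdonk, 2017; Wenzel et al., 2021). We know of no separation bound for the unmodified algorithms. The property matters, since it is assumed in results on the size of quadrature weights (Karvonen et al., 2019) and on misspecified smoothness (Kanagawa et al., 2020).

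\paragraph{Claims and outline of the contents.}
We show that, whatever the current design, the next point falls well inside a hole of nearly maximal size, where size is measured in a way that depends on $\mu$. This is true for the three versions of IWO with any Mat\'ern kernel. Our main result is that it is true for SBQ if and only if $\nu\le2$, so that the two most common choices, $\nu=3/2$ and $\nu=5/2$, lie on opposite sides of a threshold. The consequences are quasi-uniformity, bounded weights and, for every $n$, optimality up to a constant for Voronoi quantisation. The two methods solve different quantisation problems, of order $2\nu$ for IWO and of order $\nu$ for SBQ. For a uniform target, $O(n)$ candidate points suffice.

\paragraph{Paper organisation.}
Section~\ref{S:setting} defines the kernels, the algorithms and the packing property. Kernel herding is treated in Section~\ref{S:KH}, SBQ in Section~\ref{S:SBQ} and finite candidate sets in Section~\ref{S:cand}. Section~\ref{S:ex} specialises the results to two examples, and Section~\ref{S:concl} lists what remains open. All proofs are in the appendices.

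\section{Mat\'ern kernels, Bayesian quadrature and greedy packing}\label{S:setting}

\subsection{Kernels and domains}

Fix $\nu>0$ and $\theta>0$, and let $s=\nu+d/2$. The Mat\'ern function $\Phi$ has Fourier transform $(\theta^2+|\omega|^2)^{-s}$, so that $L\Phi=\delta_0$ for $L=(\theta^2-\Delta)^s$. We take
\[
\SX=\R^d/\Gamma,\qquad K(x,y)=\sum_{\gamma\in\Gamma}\Phi(x-\gamma y),
\]
for one of three groups $\Gamma$. The trivial group gives $\SX=\R^d$, and $\mathbb Z^d$ gives the torus. The group generated by the reflections in the faces of $[0,1]^d$ gives the cube, with the Mat\'ern kernel for Neumann boundary conditions (Lindgren et al., 2011). The words ``$\SX$ compact'' refer to the last two cases.

Functions and sets on $\SX$ are identified with invariant functions and sets on $\R^d$, and a measure $\xi$ with the sum of its images under $\Gamma$. Its potential is then $P_{K,\xi}=\Phi*\xi$. The RKHS $\SH_K$ is $H^s(\R^d)$ in the first case, and consists of the invariant functions in $H^s_{\rm loc}$ in the other two. For $g\in\SH_K$ and compactly supported $F\in H^s(\R^d)$,
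\begin{equation}\label{unfold}
\langle Lg,F\rangle=\langle g,F^\Gamma\rangle_K,\qquad F^\Gamma=\sum_{\gamma\in\Gamma}F\circ\gamma,
\end{equation}
as one checks on $g=K(\cdot,y)$.

We write $B(x,R)$ for open Euclidean balls, with $B_R=B(0,R)$. A probability measure $\mu$ on a compact $\SX$ is \emph{doubling} if $\mu(B(x,2R))\le D\,\mu(B(x,R))$ for all $x$ and $R$. Products of Beta distributions on the cube are examples. It is \emph{nearly uniform} if it has a density with values in $[1/D,D]$, in which case it is doubling.

\subsection{Incremental constructions with optimal weights}

A design is a finite set $Y\subset\SX$. For a measure $\xi$ on $Y$, let $u=P_{K,\mu}-P_{K,\xi}$, so that $\MMD_K(\mu,\xi)=\|u\|_K$. As in Pronzato (2021), $\xi$ minimises this norm among (\textit{i}) probability measures, (\textit{ii}) signed measures of mass one, or (\textit{iii}) all signed measures on $Y$. With $u_0=\int u\,\dd\xi$ and $v=u-u_0$, the optimality conditions give
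\begin{equation}\label{KKT}
v\le0\ \text{on }Y,\qquad v=0\ \text{on }\supp(\xi),\qquad \int_\SX v\,\dd\mu=\MMD_K^2(\mu,\xi).
\end{equation}
In case (\textit{iii}), $u_0=0$ and $u$ represents $g\mapsto\int_\SX g\,\dd\mu$ on $\SH_Y=\{g\in\SH_K: g|_Y=0\}$. The norm $\sigma_Y(x)$ of $g\mapsto g(x)$ on $\SH_Y$ is the kriging standard deviation. Adding $x\notin Y$ to the design decreases the squared MMD by
\[
G_Y(x)=u^2(x)/\sigma_Y^2(x),\qquad\text{and we set } G_Y^*=\sup_{x\notin Y}G_Y(x).
\]
The algorithms start from an arbitrary $x_1$. Given $Y=\Xb_n=\{x_1,\ldots,x_n\}$ and its optimal measure $\xi_n=\sum_i w_i\delta_{x_i}$, they choose $x=x_{n+1}$ such that
\begin{align}
v(x)&\ge\kappa\,\sup v &&\text{(IWO, weights (\textit{i}), (\textit{ii}) or (\textit{iii}))},\label{IWO}\\
|u(x)|&\ge\kappa\,\sup|u| &&\text{(two-sided IWO, weights (\textit{iii}))},\label{IWO2}\\
G_Y(x)&\ge\kappa\, G_Y^* &&\text{(SBQ, weights (\textit{iii}))}.\label{SBQ}
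\end{align}
Here $\kappa\in(0,1]$ allows for inexact maximisation. Rule \eqref{IWO} is Algorithm~3 of Pronzato (2021), and its version (\textit{i}) is the fully-corrective Frank--Wolfe algorithm. Rule \eqref{IWO2} is the $f$-greedy rule of Schaback and Wendland (2000), applied to $P_{K,\mu}$.

\subsection{Notation}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d,\nu,\theta,\kappa$ and, for doubling measures, on $D$. We write $\|\cdot\|_t$ for the norm of $H^t(\R^d)$, and $|\cdot|_{s,B}$ for the Sobolev--Slobodeckij seminorm on a ball $B$. The covering radius and the Voronoi quantisation error of order $r>0$ are
\[
\CR(Y)=\sup_{x\in\SX}\dist(x,Y),\qquad Q_r(Y)=\int_\SX\dist(x,Y)^r\,\dd\mu(x),
\]
and $Q_r^*(n)=\inf_{|Y|\le n}Q_r(Y)$. Only $r=\nu$ and $r=2\nu$ will occur.

\subsection{Greedy packing for a measure}

Define $F_r(x,R)=R^r\mu(B(x,R))$ and $\rho_Y(x)=\min\{1,\dist(x,Y)\}$, and let
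\[
m_r(Y)=\sup_xF_r(x,\rho_Y(x)),\qquad \ell_m(x)=\max\{R\in(0,1]:F_r(x,R)\le m\}.
\]
Thus $m_r(Y)$ is the size of the largest hole in $Y$, and $\ell_m(x)$ is the radius at which a hole around $x$ reaches size $m$. This way of measuring cells goes back to Birman and Solomyak (1967). We call $x$ a \emph{packing point of order $r$} for $Y$, with constant $a\in(0,1]$, if
\begin{equation}\label{pack}
F_r(x,\rho_Y(x))\ge a\,m_r(Y).
\end{equation}
For nearly uniform $\mu$ we have $F_r(x,R)\asymp R^{d+r}$, and \eqref{pack} says that $\dist(x,Y)$ is at least a fixed fraction of $\CR(Y)$. This is the relaxed greedy packing of Pronzato and Zhigljavsky (2023), and the next proposition is a version of their quasi-uniformity theorem for doubling measures.

\begin{prop}\label{P:pack}
Let $\SX$ be compact and $\mu$ doubling. Suppose that each $x_{k+1}$ satisfies \eqref{pack} for $Y=\Xb_k$. Let $m=m_r(\Xb_n)$ and let $V_1,\ldots,V_n\subset\SX$ be the Voronoi cells of $\Xb_n$. Then $V_i$ lies between two balls of $\SX$ centred at $x_i$ with radii $\asymp\ell_m(x_i)$, and
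\[
\mu(V_i)\,\mathrm{diam}(V_i)^r\asymp m,\qquad Q_r(\Xb_n)\lesssim Q_r^*(n),\qquad n\ge1.
\]
The constants also depend on $a$.
\end{prop}

Table~\ref{Tb} summarises the results.

\begin{table}[h]
\centering\small
\caption{\small Geometry of the designs; $r$ is the order of packing and of quantisation.}\label{Tb}
\begin{tabular}{lllclc}
\toprule
Method & Kernel & Target & $r$ & Conclusion & Theorem\\
\midrule
IWO & all $\nu$ & doubling & $2\nu$ & packing property & \ref{T:IWO}\\
two-sided IWO & all $\nu$ & general & $2\nu$ & separation, Zador's rate & \ref{T:all}\\
SBQ & $\nu\le2$ & doubling & $\nu$ & packing property & \ref{T:SBQ}\\
SBQ & $\nu>2$ & smooth density & & collapse can occur & \ref{T:counter}\\
SBQ & all $\nu$ & doubling & $\nu$ & $Q_r(\Xb_n)\lesssim Q_r^*(n)$ & \ref{T:cover}\\
\bottomrule
\end{tabular}
\end{table}

\section{Geometric analysis of kernel herding with optimal weights}\label{S:KH}

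\subsection{Doubling measures}

\begin{thm}\label{T:IWO}
Let $\SX$ be compact, $\mu$ doubling and $\nu>0$. For every nonempty design $Y$ and each choice of weights (i)--(iii), every $x$ satisfying \eqref{IWO} is a packing point of order $2\nu$, with $a\gtrsim1$. Proposition~\ref{P:pack} therefore applies to IWO with $r=2\nu$. Moreover, $|w_i|\lesssim\mu(V_i)$ for all $i\le n$, and $m_{2\nu}(\supp(\xi_n))\asymp m_{2\nu}(\Xb_n)$.
\end{thm}

The last statement is relevant for version (\textit{i}), which may give zero weight to some points: the remaining ones still leave no large hole. The proof, in Appendix~B, combines two local facts. A large hole forces $\|v\|_\infty$ to be large. In the other direction, $Lv$ contains the unknown weights but the product $v\,Lv$ does not, by \eqref{KKT}. An energy estimate of Caccioppoli type then limits the speed at which $v$ can rise from a design point.

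\subsection{Arbitrary measures}

The two-sided rule needs no doubling condition. Let $f$ be the density of the absolutely continuous part of $\mu$, and set
\[
r=2\nu,\qquad p=\frac{d}{d+r},\qquad I(O)=\int_Of^p\,\dd x,\qquad I=I(\SX).
\]
Zador's theorem (Graf and Luschgy, 2000, Th.~6.2) states that, for a finite measure on $\R^d$ with a moment of order larger than $r$, $n^{r/d}Q_r^*(n)$ tends to $I^{1/p}$ times a positive constant that depends only on $r$ and $d$.

\begin{thm}\label{T:all}
Let $\SX$ be any of the three domains and let $\mu$ have infinite support. If $\SX=\R^d$, assume that $\int e^{\varepsilon|x|}\dd\mu<\infty$ for some $\varepsilon>0$. For the designs generated by \eqref{IWO2} there are numbers $m_n\downarrow0$ such that
\begin{equation}\label{delone}
\rho_{\Xb_n}(x)\lesssim\ell_{m_n}(x)\quad(x\in\SX),\qquad \dist(x_i,x_j)\gtrsim\ell_{m_n}(x_i)\quad(i\ne j\le n).
\end{equation}
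Moreover,
\[
\limsup_{n\to\infty}\,n^{r/d}Q_r(\Xb_n)\lesssim I^{1/p}.
\]
If $I>0$, then $nm_n^p\asymp I$ for large $n$, and for every bounded box $O\subset\SX$ all limit points of $|\Xb_n\cap O|/n$ are $\asymp I(O)/I$. The constants do not depend on $\mu$.
\end{thm}

The density $f^p/I$ is that of optimal quantisers (Graf and Luschgy, 2000, Th.~7.5). Luschgy and Pag\`es (2015) obtain Zador's rate for nested designs by greedy minimisation of $Q_r$ itself. Rule \eqref{IWO2} obtains it without computing any Voronoi cell.

\section{Geometric analysis of SBQ}\label{S:SBQ}

The argument of Section~\ref{S:KH} does not apply to SBQ, because the denominator of $G_Y$ also vanishes on $Y$. When $\nu>1$, two neighbouring points measure a derivative, and $G_Y$ generally has positive limits at a design point. Nevertheless, these limits stay uniformly below $G_Y^*$ as long as $\nu\le2$.

\begin{thm}\label{T:SBQ}
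Let $\SX$ be compact, $\mu$ doubling and $0<\nu\le2$. There exist $\kappa_0<1$ and $a>0$, depending only on $d,\nu,\theta,D$, such that for every design $Y$, every $x$ with $G_Y(x)\ge\kappa_0G_Y^*$ is a packing point of order $\nu$ with constant $a$.

In particular, the supremum $G_Y^*$ is attained. For $\kappa\ge\kappa_0$, Proposition~\ref{P:pack} applies to SBQ with $r=\nu$, and $|w_i|\lesssim\mu(V_i)$ for all $i\le n$.
\end{thm}

The proof occupies Appendix~C. The condition on $\nu$ cannot be weakened.

\begin{thm}\label{T:counter}
Let $\SX$ be compact and $\nu>2$, with $d$ and $\theta$ arbitrary. There exist a probability measure with a positive $C^\infty$ density and a two-point design $Y=\{z,b\}$ such that $G_Y^*$ is not attained and every maximising sequence of $G_Y$ converges to $z$.
\end{thm}

\begin{rmk}
The origin of the threshold can be described informally. A collapsed point supplies a derivative. Replace it by a finite difference of step $\pm t$ and average over the sign. The smooth part of the squared MMD then changes by $O(t^2)$. At the same time, the finite difference damps high frequencies, which saves an amount of order $t^2\int_1^{1/t}\lambda^{3-2\nu}\,\dd\lambda$. The saving dominates exactly when $\int_1^\infty\lambda^{3-2\nu}\,\dd\lambda$ diverges. Ruling out multiple nodes is a classical step in the study of globally optimal univariate rules (Barrar et al., 1974). Here the other nodes cannot be moved and may accumulate at all scales, which is the main difficulty. That the supremum in a rule of type \eqref{SBQ} need not be attained for a general target function is noted by Wenzel et al.\ (2021).
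\end{rmk}

Only separation is lost above the threshold.

\begin{thm}\label{T:cover}
Let $\SX$ be compact, $\mu$ doubling and $\nu>0$. Designs generated by \eqref{SBQ} satisfy $Q_\nu(\Xb_n)\lesssim Q_\nu^*(n)$ for all $n$. If $\mu$ is nearly uniform, then $\CR(\Xb_n)\lesssim n^{-1/d}$.
\end{thm}

\section{Finite and random candidate sets}\label{S:cand}

In practice the criterion is maximised over a finite set $\SC$, which may change at every iteration.

\begin{thm}\label{T:cand}
Let $\SX$ be compact and $\mu$ nearly uniform. There is $c\gtrsim1$ with the following property. If $1\le|Y|\le n$ and $\CR(\SC)\le c\,n^{-1/d}$, then a maximiser of $v$ over $\SC$ satisfies \eqref{IWO} with $\kappa=1/2$. If $\nu\le2$, a maximiser of $G_Y$ over $\SC\setminus Y$ satisfies \eqref{SBQ} with $\kappa=\kappa_0$.
\end{thm}

A grid of $O(n)$ candidates is thus enough for $n$ iterations. So are $O(n\log n)$ independent samples from $\mu$, with probability at least $1-1/n$, by a union bound over $O(n)$ small cubes.

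\section{Examples}\label{S:ex}

\subsection{Example 1: space-filling design}

\begin{cor}\label{C:sf}
Let $\SX$ be compact and $\mu$ nearly uniform. Consider IWO with any $\nu$, or SBQ with $\nu\le2$ and $\kappa\ge\kappa_0$. For all $n\ge2$,
\[
\CR(\Xb_n)\asymp\min_{i\ne j}\dist(x_i,x_j)\asymp n^{-1/d},\qquad\max_i|w_i|\lesssim1/n.
\]
For every $\alpha\in(0,2\nu+d)$ and every invariant $g$ in the H\"older space $C^\alpha(\R^d)$,
\[
\Big|\int_\SX g\,\dd(\mu-\xi_n)\Big|\le c_\alpha\, n^{-\alpha/d}\,\|g\|_{C^\alpha}.
\]
\end{cor}

One nested sequence therefore gives the optimal order $n^{-\alpha/d}$ on a whole scale of classes, from integrands far rougher than $\SH_K$ to integrands almost twice as smooth.

For the ordinary Mat\'ern kernel and $\mu$ uniform on a bounded Lipschitz domain, Theorem~\ref{T:all} applies when the search is over $\R^d$. Here $\ell_m\gtrsim m^{1/(2s)}$ everywhere, with the reverse inequality on the domain. For large $n$ the points are thus separated at scale $n^{-1/d}$ and cover the domain at that scale, with constants that depend on the domain. Some points may fall outside it.

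\subsection{Example 2: Gaussian mixture}

For a Gaussian mixture with density $f$ on $\R^d$, the points selected by \eqref{IWO2} have asymptotic density comparable to $f^{d/(d+2\nu)}$. With a single component, this is the normal density with covariance multiplied by $1+2\nu/d$. Since $f^p/f$ is unbounded, the empirical measure of $\Xb_n$ does not converge to $\mu$. The optimal weights therefore cannot be replaced by equal weights.

\section{Conclusions}\label{S:concl}

With optimal weights and Mat\'ern kernels, greedy MMD minimisation is a form of greedy packing, and it solves a Voronoi quantisation problem up to a constant factor. This gives a geometric reason for the preference that Pronzato (2021) expresses for IWO: it needs no stabilisation at any smoothness, whereas SBQ has this guarantee only for $\nu\le2$.

Several cases are not covered. We have not treated product kernels, equal weights, SBQ with weights summing to one, or the unreflected kernel with the search confined to a bounded domain. The constants of Theorem~\ref{T:SBQ} come from a compactness argument and are not explicit. Theorem~\ref{T:counter} uses a prescribed design and a nonuniform density; we do not know whether collapse occurs when SBQ starts from the empty design, or when $\mu$ is uniform.

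\appendix

\section*{Appendix A: local estimates}

Let $\Omega$ be $\SX$ in the compact cases, and a ball of radius at least 1 when $\SX=\R^d$. For $O\subset\Omega$, define
\[
J_m(O)=\int_{\{y\in\Omega:\ \dist(y,O)\le\ell_m(y)\}}\ell_m^{-d}(y)\,\dd y.
\]

\begin{lemma}\label{L:gauge}
Write $\ell=\ell_m$.

(i) The function $\ell$ is 1-Lipschitz, $\ell_{\lambda m}\le\lambda^{1/r}\ell$ for $\lambda\ge1$, and $\rho_Y\le\ell$ if $m=m_r(Y)$.

(ii) $\int_O\ell^r\dd\mu\lesssim mJ_m(O)$. A subset of $O$ whose distinct points satisfy $\dist(x,x')\gtrsim\ell(x)$ has $\lesssim J_m(O)$ points.

(iii) Let $\mu$ be doubling and $m\le m_r(\emptyset)$. Set $q=r+\log_2D$ and $\eta=r/q$. Then
\begin{equation}\label{sublin}
F_r(x,\ell(x))\asymp m,\qquad \ell(y)\lesssim\ell(x)\,\big(1+|x-y|/\ell(x)\big)^{1-\eta},
\end{equation}
and $\ell_{\lambda m}\gtrsim\lambda^{1/q}\ell$ for $m\le\lambda m\le m_r(\emptyset)$.

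(iv) Let $\mu$ be doubling, $|Y|=n$ and $m=m_r(Y)$. If $n\lesssim J_m(\SX)$, then $Q_r(Y)\lesssim Q_r^*(n)$.
\end{lemma}

\noindent{\em Proof.}
(\textit{i}) Use $B(y,R-|x-y|)\subset B(x,R)$ and $F_r(x,tR)\le t^rF_r(x,R)$ for $t\le1$.

(\textit{ii}) For $x\in O$, the points $y\in\Omega$ within $\ell(x)/3$ of $x$ fill a volume $\asymp\ell(x)^d$. They satisfy $\ell(y)\asymp\ell(x)$ and $x\in B(y,\ell(y))$. Hence $\ell(x)^r$ is $\lesssim$ the integral of $\ell(y)^{r-d}$ over these points, and Fubini's theorem gives the first claim. For the second, integrate $\ell^{-d}$ over disjoint balls of radii $\asymp\ell(x)$.

(\textit{iii}) If $\ell(x)<1$ then $F_r(x,2\ell(x))>m$, and otherwise $F_r(x,1)\asymp1\gtrsim m$. This gives the first relation. With $R=\ell(x)+|x-y|\ge\ell(y)$, doubling gives
\[
m\ge F_r(y,\ell(y))\gtrsim(\ell(y)/R)^qF_r(x,R)\gtrsim(\ell(y)/R)^q(R/\ell(x))^r\,m,
\]
which is the second. Similarly, $\lambda m\asymp F_r(x,\ell_{\lambda m}(x))\lesssim(\ell_{\lambda m}(x)/\ell(x))^qm$.

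(\textit{iv}) Since $\dist(\cdot,Y)\le\sqrt d\,\rho_Y$, (\textit{i}) and (\textit{ii}) give $Q_r(Y)\lesssim mJ_m(\SX)$. Take a maximal family of disjoint balls $B(z,\varepsilon\ell(z))$ in $\SX$, with $\varepsilon\le1/10$. The tripled balls cover $\SX$, so the family has $\gtrsim\varepsilon^{-d}J_m(\SX)$ members. For a suitable $\varepsilon\gtrsim1$ it has at least $2n$. Any $n$-point design misses half of them, and each missed ball contributes $\gtrsim m$ to its error, by \eqref{sublin} and doubling. \carre

For $\vartheta\in[0,\theta]$, let $L_\vartheta=(\vartheta^2-\Delta)^s$. Its convolution kernel is smooth away from 0, with derivatives of order $j$ bounded by $c_j|y|^{-d-2s-j}$, uniformly in $\vartheta$. For $\vartheta=1$ this is the standard estimate for a symbol of order $2s$ (Stein, 1993, Ch.~VI, \S4), and the other cases follow by scaling. Hence $\langle L_\vartheta U,F\rangle$ is defined whenever $U\in H^s_{\rm loc}$ is $O((1+|y|)^\nu)$ and $F\in H^s$ has compact support.

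For $\chi\in C_c^\infty$ we have the commutator bound
\begin{equation}\label{comm}
|\langle L_\vartheta f,\chi g\rangle-\langle L_\vartheta(\chi f),g\rangle|\lesssim\|f\|_s\,\|g\|_{s-1}\int(1+|\omega|)^{2s+2}|\widehat\chi(\omega)|\,\dd\omega.
\end{equation}
Indeed, since $2s>1$, the values of the symbol at $\omega$ and $\omega'$ differ by at most a constant times
\[
|\omega-\omega'|\,(1+|\omega|+|\omega'|)^{2s-1}\lesssim(1+|\omega-\omega'|)^{2s+2}(1+|\omega|)^s(1+|\omega'|)^{s-1},
\]
and Young's inequality applies.

\begin{lemma}\label{L:cacc}
Let $U\in H^s_{\rm loc}$ satisfy $|U(y)|\le T(1+|y|)^\nu$. Suppose that $\langle L_\vartheta U,\varphi U\rangle\le E$ for all $\varphi\in C_c^\infty(B_2)$ with $0\le\varphi\le1$. Then $\|U\|^2_{H^s(B_1)}\lesssim T^2+E$.
\end{lemma}

\noindent{\em Proof.}
Normalise so that $T^2+E=1$. Let $R_j=2-2^{-j}$, and take standard cutoffs $\chi_j$ equal to 1 on $B_{R_j}$ and supported in $B_{(R_j+R_{j+1})/2}$. Set $A_j=1+\|\chi_jU\|_s$. Below, $C\ge2$ denotes constants independent of $j$ and $U$.

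Apply the hypothesis with $\varphi=\chi_j^2$, and split the first argument as $\chi_{j+1}U+(1-\chi_{j+1})U$. By the kernel bound, the second piece contributes at most $C^{j+1}$ in absolute value. Applying \eqref{comm} to the first piece gives
\[
\langle L_\vartheta(\chi_jU),\chi_jU\rangle\le C^{j+1}\big(1+A_{j+1}\|\chi_jU\|_{s-1}\big).
\]
As $\|\chi_jU\|_0\lesssim1$, the left side plus 1 is $\gtrsim A_j^2$. By interpolation, $\|\chi_jU\|_{s-1}\le\|\chi_jU\|_{s-1/2}\lesssim A_j^{1-\varepsilon}$ with $\varepsilon=1/(2s)$. Therefore $A_j^{1+\varepsilon}\le C^{j+1}A_{j+1}$. Since $U\in H^s_{\rm loc}$, we have $\log A_j=O(j)$, and iteration yields $\log A_0\le\log C\,\sum_{j\ge0}(j+1)(1+\varepsilon)^{-j-1}$. \carre

Fix $\varphi_0\in C_c^\infty(B_1)$ with $0\le\varphi_0\le1$ and $\varphi_0=1$ on $B_{1/2}$.

\begin{lemma}\label{L:local}
Let $\xi$, $u_0$ and $v$ be as in \eqref{KKT}, and let $R\le1$. If $|u_0|\le T$ and $|v(z+Ry)|\le T(1+|y|)^\nu$ for all $y$, then
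\begin{align}
\Big|\int_{\R^d}\varphi_0\Big(\frac{x-z}R\Big)\,\dd(\mu-\xi)(x)\Big|&\lesssim R^{-2\nu}\,T,\label{bump}\\
\|v(z+R\,\cdot)\|^2_{H^s(B_1)}&\lesssim T^2+F_{2\nu}(z,2R)\sup_{B(z,2R)}v_+.\label{energy}
\end{align}
\end{lemma}

\noindent{\em Proof.}
We have $Lv=\mu-\xi-\theta^{2s}u_0\,\dd x$. For $U=v(z+R\,\cdot)$, the distribution $L_{\theta R}U$ is $R^{2\nu}$ times the image of this measure under $x\mapsto(x-z)/R$. Testing against $\varphi_0$ gives \eqref{bump}, because $|L_{\theta R}\varphi_0(y)|\lesssim(1+|y|)^{-d-2s}$. When we test against $\varphi U$, the measure $\xi$ disappears by \eqref{KKT}, and Lemma~\ref{L:cacc} gives \eqref{energy}. \carre

\begin{lemma}\label{L:SBQ}
Let $\SX$ be compact and $\mu$ doubling. Let $Y\ne\emptyset$ carry the weights (iii), and set $r=\nu$, $m=m_\nu(Y)$ and $\ell=\ell_m$.

(i) For $A\ge1$ and $g\in\SH_Y$, $\|g(x+\ell(x)\,\cdot)\|_{H^s(B_A)}\le c_A\,\ell(x)^\nu\|g\|_K$. In particular, $\sigma_Y\lesssim\ell^\nu$.

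(ii) $|u|\lesssim m\,\ell^\nu$, and $\|u(x+\ell(x)\,\cdot)\|_{H^s(B_A)}\le c_A\,m\,\ell(x)^\nu$.

(iii) $G_Y^*\gtrsim m^2$.
\end{lemma}

\noindent{\em Proof.}
(\textit{i}) By the Bramble--Hilbert lemma (Dupont and Scott, 1980), every $U\in H^s(B_1)$ is within $O(|U|_{s,B_1})$ of a polynomial of degree less than $s$, in $H^s(B_1)$ and hence uniformly. If the zeros of $U$ are sufficiently dense in $B_{1/2}$, they form a norming set for these polynomials, and so $\|U\|_{H^s(B_1)}\lesssim|U|_{s,B_1}$. By $\rho_Y\le\ell$ and \eqref{sublin}, this applies to $U=g(x+R\,\cdot)$ whenever $R\ge A_0\ell(x)$, for some $A_0\lesssim1$. Since $|U|_{s,B_1}=R^\nu|g|_{s,B(x,R)}$, we obtain (\textit{i}), and also
\begin{equation}\label{zeros}
|g(x)|\lesssim\ell(x)^\nu\,|g|_{s,B(x,A_0\ell(x))}.
\end{equation}

(\textit{ii}) Let $\Lambda=\max|u|/\ell^\nu$ be attained at $x$, and let $R=A\ell(x)$ with $A\ge A_0$. Suppose first that $R\le1$. By \eqref{sublin}, Lemma~\ref{L:local} applies with $T\asymp\Lambda R^\nu A^{-\eta\nu}$. Then \eqref{zeros} and \eqref{energy} give
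\[
\Lambda^2\lesssim|u|^2_{s,B(x,R)}\lesssim A^{-2\eta\nu}\Lambda^2+c_A\,\Lambda m,
\]
and a large fixed $A$ yields $\Lambda\lesssim m$. If $R>1$ for this $A$, then $\Lambda\lesssim\|u\|_K\lesssim1\lesssim m$. The second claim now follows from \eqref{energy}, applied on finitely many balls of radius $\ell(x)$.

(\textit{iii}) Choose $z$ with $F_\nu(z,R)\ge m/2$ for $R=\rho_Y(z)$. Then $R\asymp\ell(z)$. Since $|u|\le(G_Y^*)^{1/2}\sigma_Y$ and $\ell$ is 1-Lipschitz, (\textit{i}) allows $T\asymp(G_Y^*)^{1/2}R^\nu$ in \eqref{bump}. The ball $B(z,R)$ contains no design point, so $m\lesssim R^\nu\mu(B(z,R/2))\lesssim(G_Y^*)^{1/2}$. \carre

\section*{Appendix B: proofs}

\pf{Proof of Proposition~\ref{P:pack}.}
Write $\ell=\ell_m$. For $k<n$ we have $m_r(\Xb_k)\ge m$, so \eqref{pack} gives $\rho_{\Xb_k}(x_{k+1})\ge a^{1/r}\ell(x_{k+1})$. As $\ell$ is 1-Lipschitz, $\dist(x_i,x_j)\gtrsim\ell(x_i)$ for all $i\ne j$, which gives the inner ball. A point $y\in V_i$ satisfies $\dist(y,x_i)\le\sqrt d\,\ell(y)$, and \eqref{sublin} then forces $\dist(y,x_i)\lesssim\ell(x_i)$. The remaining claims follow from doubling and Lemma~\ref{L:gauge}-(\textit{ii})--(\textit{iv}). \carre

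\pf{Proof of Theorem~\ref{T:IWO}.}
Let $M=\|v\|_\infty$, $t=\sup v$, $S=\supp(\xi)$ and $F=F_{2\nu}$. In cases (\textit{i}) and (\textit{ii}), $\int_\SX u\,\dd x=0$. Hence $|u_0|\le M$ in all cases, and Lemma~\ref{L:local} applies with $T=M$. It gives
\begin{equation}\label{hole}
F(z,\rho_S(z)/2)\lesssim M\quad\text{for all }z.
\end{equation}
By the Sobolev embedding, with $\beta=\min\{\nu,1\}$, it also gives
\begin{equation}\label{holder}
|v(z)-v(y)|^2\lesssim(|z-y|/R)^{\beta}\,\big[M^2+t\,F(z,2R)\big],\qquad|z-y|<R\le1.
\end{equation}
Doubling has not been used so far. With doubling, \eqref{hole} gives $m_{2\nu}(Y)\le m_{2\nu}(S)\lesssim M$. Since $u_0$ is a value of $u$, we also have $M\le2\|u\|_\infty\lesssim\|u\|_K\lesssim1$.

We next show that $t\gtrsim M$. Let $|v(z)|=M$ and $\rho=\rho_S(z)$. If $A\rho\le1$, take $R=A\rho$ in \eqref{holder}, with $y$ the point of $S$ nearest to $z$. This gives $M^2\lesssim A^{-\beta}M^2+c_A\,tM$, and a large fixed $A$ proves the claim. If $A\rho>1$, then $M\gtrsim1$ by \eqref{hole}, and \eqref{KKT} gives $t\ge\|u\|_K^2\gtrsim M^2\gtrsim M$.

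Now let $x$ satisfy \eqref{IWO}. Then $v(x)\gtrsim M$, while $v\le0$ at the nearest point of $Y$. Taking $R=A\rho_Y(x)$ in \eqref{holder}, with another large fixed $A$, we find that
\begin{equation}\label{alt}
\text{either}\quad\rho_Y(x)>1/A\quad\text{or}\quad F(x,2A\rho_Y(x))>M.
\end{equation}
In both cases doubling gives $F(x,\rho_Y(x))\gtrsim M$. This proves \eqref{pack}, together with
\begin{equation}\label{Mm}
t\asymp M\asymp m_{2\nu}(Y)\asymp m_{2\nu}(S).
\end{equation}

For the weights, let $Y=\Xb_n$ and $m=m_{2\nu}(Y)$. Apply \eqref{bump} at $z=x_i$, with $R\asymp\ell_m(x_i)$ so small that the only design points in $B(x_i,R)$ are images of $x_i$. These all carry the weight $w_i$. By \eqref{Mm} and \eqref{sublin}, $|w_i|\lesssim\mu(B(x_i,R))+R^{-2\nu}m\lesssim\mu(V_i)$. \carre

\pf{Proof of Theorem~\ref{T:all}.}
Let $M_k>0$ be the value of $\|u\|_\infty$ for $\Xb_k$, and set $m=m_n=\min_{k\le n}M_k$ and $\ell=\ell_m$. Here $u_0=0$, and \eqref{hole} and \eqref{holder} hold on all three domains. So does \eqref{alt}, because $|u(x)|\ge\kappa M$ and $u=0$ on $Y$. With Lemma~\ref{L:gauge}-(\textit{i}), \eqref{hole} gives the first part of \eqref{delone}, and \eqref{alt} gives the second.

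When $\SX=\R^d$ we must confine the points. For $b\in\R^d$, let $\Phi_b=e^{b\cdot x}\Phi$ and $\zeta_b=e^{b\cdot x}(\mu-\xi_k)$, so that $e^{b\cdot x}u=\Phi_b*\zeta_b$. If $|b|\le\varepsilon/2$ is small and fixed, the transform $\widehat\Phi_b(\omega)=(\theta^2+|\omega|^2-|b|^2+2i\,b\cdot\omega)^{-s}$ satisfies $|\widehat\Phi_b|\le2\,\mathrm{Re}\,\widehat\Phi_b$. The Cauchy--Schwarz inequality gives
\[
e^{2b\cdot x}u^2(x)\lesssim\int|\widehat\Phi_b|\,|\widehat\zeta_b|^2\,\dd\omega\lesssim\int\Phi_b*\zeta_b\,\dd\zeta_b=\int e^{2b\cdot y}u\,\dd\mu\le M_k\int e^{\varepsilon|y|}\dd\mu.
\]
Take $x=x_{k+1}$ and $b$ in the direction of $x$. We obtain $\Xb_n\subset\Omega=B_{R_n}$ with $R_n=c_\mu\log(2+1/m)$. Enlarge $c_\mu$ so that $R_n\ge1$ and $\int_{|x|\ge R_n}|x|^r\dd\mu=O(m)$.

Let $\mu^*(x)=\sup_{R\le2}R^{-d}\mu(B(x,R))$. As $p<1$, the weak type $(1,1)$ maximal inequality gives $\int_Q(\mu^*)^p\lesssim\mu(5Q)^p$ for every unit cube $Q$. Thus $(\mu^*)^p$ is integrable on $\SX$. Where $\ell<1$ we have $m<F_r(x,2\ell(x))$, and so $m^p\ell^{-d}\lesssim(\mu^*)^p$. The set where $\ell=1$ contributes at most $m^p\,\mathrm{vol}(\Omega)$ to $m^pJ_m(\Omega)$. Therefore $m^pJ_m(\Omega)$ is bounded. Since $n\lesssim J_m(\Omega)$ by Lemma~\ref{L:gauge}-(\textit{ii}), it follows that $m\to0$.

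By Lebesgue's differentiation theorem, $m^p\ell^{-d}\to(\mathrm{vol}(B_1)f)^p$ almost everywhere, and $\ell\to0$ almost everywhere on $\{f>0\}$. Dominated convergence and Lemma~\ref{L:gauge}-(\textit{ii}) give, for $O$ a box or $O=\SX$,
\begin{equation}\label{counts}
|\Xb_n\cap O|\lesssim m^{-p}\,[I(O)+o(1)],\qquad\int_{O\cap\Omega}\rho_{\Xb_n}^r\,\dd\mu\lesssim m^{1-p}\,[I(O)+o(1)].
\end{equation}
On $\R^d$, \eqref{hole} shows that $\Omega\cap\{\rho_{\Xb_n}=1\}$ has mass $O(mR_n^d)$. This set and the complement of $\Omega$ contribute $O(mR_n^{d+r})=o(m^{1-p})$ to $Q_r$. On all three domains, therefore, $Q_r(\Xb_n)\lesssim m^{1-p}[I+o(1)]$. Since $pr/d=1-p$, the first part of \eqref{counts} gives the bound on $n^{r/d}Q_r(\Xb_n)$.

It remains to bound the counts from below when $I(O)>0$. Take a closed box $O'$ in the interior of $O$ with $I(O')\ge I(O)/2$. For a sufficiently fine fixed grid $Z\subset O'$, every $x\in O'$ is within $\rho_{\Xb_n}(x)$ of $(\Xb_n\cap O)\cup Z$. By \eqref{counts}, this design quantises $f\mathbf 1_{O'}\dd x$ with error $\lesssim m^{1-p}I(O)$ for large $n$. Its size must then tend to infinity, and Zador's theorem gives $|\Xb_n\cap O|\gtrsim m^{-p}I(O)$. Taking $O$ large gives $n\gtrsim m^{-p}I$, and the last assertions follow. \carre

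\pf{Proof of Theorem~\ref{T:counter}.}
As $\nu>2$, the kernel is $C^4$ and $\SH_K$ embeds in $C^{2,\alpha}$ for some $\alpha>0$. Second-order Taylor expansions of point evaluations therefore hold in the dual norm. Values at distinct points, together with derivatives of order at most 2 at interior points, are linearly independent functionals. Fix an interior point $z$, and let $e_1$ be the first basis vector.

\emph{Choice of $b$.} Let $\SH_0=\{g:g(z)=0,\nabla g(z)=0\}$, with reproducing kernel $K_0$ and $\sigma_0^2(x)=K_0(x,x)$. Let $g_0\in\SH_0$ represent $g\mapsto\partial_1^2g(z)$. Along $z+te_1$, the ratio $g_0/\sigma_0$ is smaller than $\|g_0\|_K$ for small $t>0$ and tends to $\|g_0\|_K$ as $t\to0$. Hence $\nabla(g_0/\sigma_0)(b)\ne0$ at some interior point $b\ne z$. The representer of $\partial_1^2g(z)$ on $\{g\in\SH_0:g(b)=0\}$ is $g_b=g_0-g_0(b)K_0(\cdot,b)/\sigma_0^2(b)$, and
\[
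\nabla g_b(b)=\sigma_0(b)\,\nabla(g_0/\sigma_0)(b)\ne0.
\]

\emph{Choice of $\mu$.} Let $Y=\{z,b\}$. Let $g_1\in\SH_Y$ represent $\partial_1g(z)$, and let $\SH'$ be its orthogonal complement in $\SH_Y$. Let $\lambda_1,\ldots,\lambda_d\in\SH'$ represent $\partial_1^2g(z),\partial_2g(z),\ldots,\partial_dg(z)$ on $\SH'$. They are linearly independent.

Every nonzero combination $\lambda=\sum_i\alpha_i\lambda_i$ changes sign. Otherwise $\nabla\lambda$ would vanish at the zeros $z$ and $b$. The first condition gives $\lambda=\alpha_1g_b$, and the second then gives $\lambda=0$. Consequently the convex cone of vectors $(\int\lambda_i\phi\,\dd x)_{i\le d}$, with $\phi$ smooth and positive, lies in no closed half-space. It is thus equal to $\R^d$. By combining functions $\phi$ associated with the basis vectors and their opposites, we can produce any small vector with a uniformly small positive $\phi$.

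As $t\to0$, the function $u$ associated with the measure $\delta_{z+te_1}/t$ converges to $g_1$ in $C^3$, because the kernel of $\SH_Y$ is $C^4$ and vanishes when one argument is $z$. The same holds for sufficiently concentrated mollifications $\phi_t\ge0$ of these measures, and then $\int\lambda_i\phi_t\,\dd x\to\partial_1\lambda_i(z)=0$. Add to $\phi_t$ a positive smooth function of size $o(1)$ that cancels these $d$ integrals. For the resulting density, $u=c\,(g_1+w)$, where $c\to1$, $w\in\SH'$, $w\to0$ in $C^3$, and
\[
\nabla w(z)=0,\qquad\partial_1^2w(z)=0.
\]
Normalising the density only changes $c$.

\emph{The criterion.} We have $\sigma_Y^2=g_1^2/\|g_1\|_K^2+\sigma'^2$, where $\sigma'(x)$ is the norm of evaluation at $x$ on $\SH'$. At $x=z+y$, with $y=(y_1,y')$ small, Taylor's formula gives
\[
\sigma'\asymp|y'|+|y|^2,\qquad g_1=O(|y|),\qquad|w|\le O(\|w\|_{C^3})\,|y|\,(|y'|+|y|^2).
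\]
Near $b$, we have $\sigma'\asymp\sigma_Y\asymp|x-b|$, and both $g_1$ and $w$ vanish at $b$. Elsewhere $\sigma'$ is bounded below. For small $t$, therefore, $|2g_1w+w^2|\le\|g_1\|_K^2\sigma'^2/2$ on $\SX$, which gives
\[
G_Y(x)\le c^2\|g_1\|_K^2\Big(1-\frac{\sigma'^2(x)}{2\,\sigma_Y^2(x)}\Big).
\]
The ratio $\sigma'/\sigma_Y$ is positive off $Y$, and is bounded below outside any neighbourhood of $z$. On the other hand, $G_Y(z+\tau e_1)\to c^2\|g_1\|_K^2$ as $\tau\to0$. \carre

\pf{Proof of Theorem~\ref{T:cover}.}
Let $m_k=m_\nu(\Xb_k)$, which is nonincreasing in $k$. By Lemmas~\ref{L:SBQ}-(\textit{ii}) and~\ref{L:gauge}-(\textit{ii}),
\[
\MMD_K^2(\mu,\xi_k)=\int_\SX u\,\dd\mu\lesssim m_k^2\,J_{m_k}(\SX).
\]
By Lemma~\ref{L:SBQ}-(\textit{iii}), the next step decreases the left side by $\gtrsim m_k^2$. Since $J_m(\SX)$ is nonincreasing in $m$, the number of $k$ with $m_k\in[m,2m)$ is $\lesssim J_m(\SX)$. Summing over $m=2^jm_n\le m_\nu(\emptyset)$ and using Lemma~\ref{L:gauge}-(\textit{iii}) gives $n\lesssim J_{m_n}(\SX)$, and Lemma~\ref{L:gauge}-(\textit{iv}) applies. For nearly uniform $\mu$ we have $\ell_{m_n}\asymp\CR(\Xb_n)$, so the same inequality reads $n\lesssim\CR(\Xb_n)^{-d}$. \carre

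\pf{Proof of Theorem~\ref{T:cand}.}
For both values of $r$, $\ell=\ell_{m_r(Y)}\asymp\CR(Y)\gtrsim n^{-1/d}$. For IWO, \eqref{holder} and \eqref{Mm} show that $v\ge t/2$ on a ball of radius $\gtrsim\ell$ around a maximiser.

For SBQ, a maximiser $x$ has $\rho_Y(x)\gtrsim\ell$ by Theorem~\ref{T:SBQ}. Testing with a symmetrised bump of that radius gives $\sigma_Y(x)\gtrsim\ell^\nu$, and hence $|u(x)|\gtrsim m_\nu(Y)\,\ell^\nu$. By Lemma~\ref{L:SBQ}, the functions $\sigma_Y/\ell(x)^\nu$ and $u/(m_\nu(Y)\ell(x)^\nu)$ are uniformly H\"older continuous at scale $\ell$. Thus $G_Y\ge\kappa_0G_Y^*$ on a ball of radius $\gtrsim\ell$. In both cases the ball meets $\SC$ if $c$ is small. \carre

\pf{Proof of Corollary~\ref{C:sf}.}
The function $\ell_m$ is constant up to a bounded factor. By Proposition~\ref{P:pack} and a volume count it is $\asymp h=n^{-1/d}$, which gives the first display. By \eqref{Mm} or Lemma~\ref{L:SBQ}-(\textit{ii}), $\|u\|_\infty\lesssim h^{2s}$. For $\|g\|_{C^\alpha}=1$, a radial Littlewood--Paley decomposition gives $g=\sum_{i\ge0}g_i$, with invariant $g_i$ such that $\|g_i\|_\infty=O(2^{-i\alpha})$ and $\|Lg_i\|_\infty=O(2^{i(2s-\alpha)})$. The integration error of $g_i$ is $O(2^{-i\alpha})$, because $\sum_j|w_j|\lesssim1$. It also equals $\int_\SX u\,Lg_i\,\dd x=O(h^{2s}2^{i(2s-\alpha)})$. Summing the smaller of the two bounds gives $O(h^\alpha)$. \carre

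\section*{Appendix C: separation of SBQ points}

We call $f\in H^s_{\rm loc}$ \emph{flat} if $\partial^\alpha f(0)=0$ for all $|\alpha|<\nu$.

\begin{lemma}\label{L:flat}
Let $f$ be flat, and let the functions $\varphi$ and $\varphi_{i,n}$ below be supported in $B_3$.

(i) Uniformly for $\|\varphi\|_s\le1$, as $i\to\infty$, $\|\varphi(2^i\cdot)f\|_s$ is $o(1)$ if $\nu\notin\mathbb N$, and $O(\sqrt i)$ if $\nu\in\mathbb N$.

(ii) If the $\varphi_{i,n}$ are bounded in $C^\infty$, then $\|\sum_{0\le i<n}\varphi_{i,n}(2^i\cdot)f\|_s=o(n)$.
\end{lemma}

\noindent{\em Proof.}
We may assume that $\|f\|_s=1$. Let $f_i=2^{i\nu}f(2^{-i}\cdot)$, so that $\|\varphi(2^i\cdot)f\|_s\lesssim\|\varphi f_i\|_s$ and $\int(4^{-i}+|\omega|^2)^s|\widehat f_i|^2\lesssim1$. Split $f_i=f_i'+f_i''$ into frequencies $|\omega|\le1$ and $|\omega|>1$. Then $\|f_i''\|_s\lesssim1$. By the Cauchy--Schwarz inequality, $\|\partial^\alpha f_i'\|_\infty$ is $O(1)$ for $|\alpha|>\nu$ and $O(\sqrt{i+1})$ for $|\alpha|=\nu$. For $|\alpha|<\nu$, flatness gives $\partial^\alpha f_i'(0)=-\partial^\alpha f_i''(0)=O(1)$.

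Hence $f_i=\pi_i+O(1)$ in $H^s(B_4)$. Here $\pi_i=0$ if $\nu\notin\mathbb N$, and otherwise $\pi_i$ is a homogeneous polynomial of degree $\nu$ with coefficients $O(\sqrt{i+1})$. As $H^s$ is an algebra, this proves (\textit{i}) with $O(1)$ in place of $o(1)$.

In (\textit{ii}), the remainders $f_i-\pi_i$ contribute $O(n)$. The functions $F_i=n^{-1/2}\varphi_{i,n}\pi_i$ are bounded in $C_c^\infty(B_4)$. By Plancherel's formula, the $H^s$ inner product of $2^{-i\nu}F_i(2^i\cdot)$ and $2^{-i'\nu}F_{i'}(2^{i'}\cdot)$ is $O(2^{-(\nu+d)|i-i'|})$. Their sum therefore has norm $O(\sqrt n)$, and the polynomials also contribute $O(n)$.

Finally, an element of $H^{-s}$ supported at 0 is a combination of the $\partial^\alpha\delta_0$ with $|\alpha|<\nu$. By the Hahn--Banach theorem, functions vanishing near 0 are thus dense among flat functions. For such a function, all terms with large $i$ are zero. This turns $O(1)$ and $O(n)$ into $o(1)$ and $o(n)$. \carre

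\pf{Proof of Theorem~\ref{T:SBQ}.}
It suffices to prove the first assertion. Near-maximisers then stay in a compact set disjoint from $Y$, so the supremum is attained. The weights are bounded as in Theorem~\ref{T:IWO}, using $T\asymp m\,\ell_m(x_i)^\nu$ from Lemma~\ref{L:SBQ}-(\textit{ii}).

\medskip\noindent\emph{Step 1: rescaling.}
Suppose that the assertion is false. By \eqref{sublin} and doubling, there are measures with doubling constant $D$, designs $Y_j$ and points $x_j$ such that
\[
G_{Y_j}(x_j)/G^*_{Y_j}\to1,\qquad\rho_{Y_j}(x_j)/\ell_j(x_j)\to0,
\]
where $\ell_j$ is the function $\ell_m$ for $m=m_\nu(Y_j)$. Let $z_j\in Y_j$ be nearest to $x_j$, and let $R_j=\varepsilon\ell_j(z_j)$ for a fixed $\varepsilon\le1$. Use the coordinates $y=(x-z_j)/R_j$ and multiply functions by $R_j^{-\nu}$, keeping their norms. This turns $\SH_{Y_j}$ into a space $\SH_j$ of functions vanishing at 0, with inner product $\langle\cdot,\cdot\rangle_j$. It turns $\Gamma$ into a group $\Gamma_j$, $L$ into $L_j=L_{\theta R_j}$, and $x_j$ into a point $y_j\to0$. Identity \eqref{unfold} keeps its form.

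The number of $\gamma\in\Gamma_j$ that send 0 into a given unit ball is bounded. Passing to a subsequence and taking $\varepsilon$ small, we may assume that $\gamma(0)\to0$ for exactly $N$ elements, and that $|\gamma(0)|\ge10$ for all others. On the torus, $N=1$.

Let $u_j\in\SH_j$ be the rescaled version of $u/(G_{Y_j}^*)^{1/2}$. It represents integration against a measure $\mu_j$, which is $R_j^\nu(G_{Y_j}^*)^{-1/2}$ times the image of the target. Let $\sigma_j(y)$ be the norm of evaluation at $y$, and let $\psi_j$ be the normalised representer of evaluation at $y_j$. Then
\begin{equation}\label{max}
|u_j|\le\sigma_j\ \text{everywhere},\qquad|\langle u_j,\psi_j\rangle_j|\to1.
\end{equation}

By Lemma~\ref{L:SBQ}, the $\mu_j$ are bounded on every ball. By the same lemma, the functions $u_j$ and all unit vectors of $\SH_j$ are bounded in $H^s_{\rm loc}$ and are $O((1+|y|)^\nu)$, uniformly in $j$. If $\nu>1$, let $g_j^\bb\in\SH_j$ represent $g\mapsto\bb\cdot\nabla g(0)$. Its norm is bounded, and $\nabla g_j^\bb(0)=\Sigma_j\bb$ for a positive semidefinite matrix $\Sigma_j$.

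Along a further subsequence, $\theta R_j\to\vartheta$, $\Sigma_j\to\Sigma$ and $\mu_j\to\mu_\infty$ vaguely. Also, $u_j$, $\psi_j$ and $g_j^\bb$ converge weakly in $H^s_{\rm loc}$ to limits $u_\infty$, $\psi$ and $g^\bb$. This convergence is locally uniform, and holds in $C^1_{\rm loc}$ if $\nu>1$.

\medskip\noindent\emph{Step 2: a Green identity in the limit.}
For $\varphi\in C_c^\infty(B_3)$, set
\[
W_j(f,g;\varphi)=\langle L_jf,\varphi g\rangle-\langle L_jg,\varphi f\rangle,
\]
and define $W$ in the same way with $L_\vartheta$. The form $W_j$ passes to the limit along the sequences above. To see this, multiply $f$ and $g$ by a cutoff equal to 1 on $B_4$. The discarded tails converge by the kernel bounds and dominated convergence. By \eqref{comm}, the remaining part is bounded by constant multiples of both $\|f\|_s\|g\|_{s-1}$ and $\|f\|_{s-1}\|g\|_s$, so Rellich's theorem applies. Finally, the symbols of $L_j$ and $L_\vartheta$ differ by $o(1)(1+|\omega|)^{2s}$.

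For $f,g\in\SH_j$, \eqref{unfold} gives $\langle L_jf,\varphi g\rangle=\langle f,\varphi^{\Gamma_j}g\rangle_j$, with $\varphi^{\Gamma_j}g\in\SH_j$. Since $g(0)=0$, we obtain
\begin{gather*}
\langle L_ju_j,\varphi g\rangle=\int_{\R^d}\varphi g\,\dd\mu_j,\\
\langle L_j\psi_j,\varphi g\rangle=\varphi^{\Gamma_j}(y_j)\,\langle\psi_j,g\rangle_j,\qquad
\langle L_jg_j^\bb,\varphi g\rangle=\varphi^{\Gamma_j}(0)\,\langle g_j^\bb,g\rangle_j.
\end{gather*}
Both prefactors tend to $N\varphi(0)$. Let $f_j$ and $g_j$ be fixed linear combinations of $\psi_j$ and the $g_j^\bb$, with limits $f$ and $g$. The products $\langle f_j,g_j\rangle_j$ and $\langle u_j,g_j\rangle_j$ are bounded, so $W_j(f_j,g_j;\varphi)\to0$, and
\begin{equation}\label{green}
W(u_\infty-f,g;\varphi)=\int\varphi g\,\dd\mu_\infty-N\varphi(0)\,\lim_j\langle u_j,g_j\rangle_j.
\end{equation}
By density, \eqref{green} holds for all $\varphi\in H^s$ with compact support in $B_3$.

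Suppose that $u_\infty-f$ and $g$ are flat. Take $\varphi=n^{-1}\sum_{i<n}\varphi_0(2^i\cdot)$, for which $\varphi(0)=1$. By Lemma~\ref{L:flat}-(\textit{ii}), the left side and the integral in \eqref{green} tend to 0 as $n\to\infty$. Thus
\begin{equation}\label{nogain}
u_\infty-f\ \text{and}\ g\ \text{flat}\quad\Longrightarrow\quad\langle u_j,g_j\rangle_j\to0.
\end{equation}
If $\nu\le1$, both $u_\infty$ and $\psi$ are flat, and \eqref{nogain} contradicts \eqref{max}. From now on, $1<\nu\le2$.

\medskip\noindent\emph{Step 3: the collapsed point acts as a derivative.}
Dividing $|u_j(t\bb)|\le\sigma_j(t\bb)$ by $t$ and letting $t\to0$ gives $|\bb\cdot\nabla u_j(0)|^2\le\bb^\top\Sigma_j\bb$. The same inequality holds for $\psi_j$, by Cauchy--Schwarz. Hence $\nabla u_\infty(0)=\Sigma\ab$ and $\nabla\psi(0)=\Sigma\cb$ for some $\ab,\cb$ in the range of $\Sigma$, with $\ab^\top\Sigma\ab\le1$ and $\cb^\top\Sigma\cb\le1$. The functions
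\[
\tu=u_\infty-g^\ab\qquad\text{and}\qquad\psi-g^\cb
\]
are flat. By \eqref{nogain} and \eqref{max}, $|\cb^\top\Sigma\ab|=1$, which forces $\ab^\top\Sigma\ab=1$.

Let $\eb=\ab/|\ab|$, and choose $\bb$ with $\Sigma\bb=\eb$. Then $\widetilde g(y)=g^\bb(y)-\eb\cdot y$ is flat, and $\langle u_j,g_j^\bb\rangle_j\to\bb^\top\Sigma\ab=|\ab|$. Write \eqref{green} for $\tu$ and $g^\bb$, and substitute $g^\bb=\eb\cdot y+\widetilde g$ in the first term of $W$. For every $h\in H^s$ with compact support in $B_3$, this gives
\begin{equation}\label{odd}
\langle L_\vartheta\tu,(\eb\cdot y)h\rangle=-N|\ab|\,h(0)+O\Big(\|h\tu\|_s+\|h\widetilde g\|_s+\sup_y|y|\,|h(y)|\Big).
\end{equation}
The other design points do not appear in this identity, however they accumulate at 0.

\medskip\noindent\emph{Step 4: the odd part of $\tu$ along $\eb$.}
Choose a radial $k_0\in C_c^\infty(B_1)$ with $\widehat k_0\ge0$, $\widehat k_0(0)>0$ and $\int_0^\infty\lambda^{2s-1}\widehat k_0(\lambda\eb)\,\dd\lambda=1$. Define
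\[
k(y)=\int_0^1\lambda^{2\nu-1}k_0(y/\lambda)\,\dd\lambda.
\]
Then $k$ is radial, supported in $B_1$ and smooth away from 0. Its Fourier transform is positive and differs from $|\omega|^{-2s}$ at infinity by a rapidly decreasing function. In particular, $k\in H^s\cap C^2$. We write $k(t)$ for $k(t\eb)$.

Uniformly for $\vartheta'\in[0,\theta]$, we have $L_{\vartheta'}k=\delta_0+\varrho$, where $\widehat\varrho=O((1+|\omega|)^{-2})$. For $|y|\ge2$, $\varrho$ and its derivatives are $O(|y|^{-d-2s})$. Since $H^{s+2}\subset C^3$, every $g$ obeying the bounds of Step~1 satisfies
\begin{equation}\label{param}
k*L_{\vartheta'}g=g+\varrho*g,\qquad\|\varrho*g\|_{C^3(B_2)}=O(1).
\end{equation}
For $t=2^{-n}$, define
\[
q(t)=\frac{\tu(t\eb)-\tu(-t\eb)}{2t},\qquad h_t(y)=\frac{k(y-t\eb)-k(y+t\eb)}{2t\;\eb\cdot y},\qquad\tau(t)=t^2\sum_{i=0}^n2^{(4-2\nu)i}.
\]
Because $\nu\le2$, we have $t^2=o(\tau(t))$ as $t\to0$. The numerator of $h_t$ is smooth near the hyperplane $\eb\cdot y=0$ and vanishes on it. Hence $h_t\in H^s$, with compact support in $B_3$ and $h_t(0)=-k'(t)/t$. Let $H_t=h_t-h_{t/2}$. By \eqref{param},
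\begin{equation}\label{qdiff}
\langle L_\vartheta\tu,(\eb\cdot y)H_t\rangle=q(t)-q(t/2)+O(t^2).
\end{equation}

We decompose $H_t$ by scales. The radial function $k_1=k-2^{-2\nu}k(2\,\cdot)$ is smooth, and
\[
k=\sum_{i<n}2^{-2\nu i}k_1(2^i\cdot)+2^{-2\nu n}k(2^n\cdot).
\]
The quotient $h_t$ formed with $k_1$ in place of $k$ is smooth in $(t,y)$ and even in $t$. The corresponding difference $H_t$ is therefore $t^2$ times a function bounded in $C^\infty$, for $t\le1$. Rescaling gives
\[
H_t=t^2\sum_{i=0}^n2^{(4-2\nu)i}\,\varphi_{i,n}(2^i\cdot).
\]
Here all $\varphi_{i,n}$ are supported in $B_3$, those with $i<n$ are bounded in $C^\infty$, and $\varphi_{n,n}=H_1\in H^s$.

It follows that $\sup|y|\,|H_t(y)|=o(\tau(t))$. Lemma~\ref{L:flat} gives $\|H_t\tu\|_s+\|H_t\widetilde g\|_s=o(\tau(t))$. For $\nu<2$, apply part (\textit{i}) to each term. For $\nu=2$, apply part (\textit{ii}) to the terms $i<n$ and part (\textit{i}) to the last one. From \eqref{odd} and \eqref{qdiff},
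\[
q(t)-q(t/2)=-N|\ab|\,H_t(0)+o(\tau(t)).
\]
Sum this over $t,t/2,t/4,\ldots$. As $\tu$ is flat, $q$ tends to 0. As $\nu>1$, $\sum_{i\ge0}\tau(2^{-i}t)=O(\tau(t))$. We obtain
\begin{equation}\label{qt}
q(t)=N|\ab|\,\big[k'(t)/t-k''(0)\big]+o(\tau(t)).
\end{equation}

\medskip\noindent\emph{Step 5: a finite difference does better than the derivative.}
For $t=\pm2^{-n}$, write $\tau=\tau(|t|)$ and define the functional
\[
\zeta_t(g)=\frac{g(t\eb)-g(0)}t-\eb\cdot\nabla g(0).
\]
Let $F=k*\zeta_t$, which is supported in $\overline{B_2}$ and is $O(|t|)$ uniformly. Direct calculation gives
\[
E(t):=\zeta_t(F)=\frac{2[k(0)-k(t)]}{t^2}+\frac{2k'(t)}t-k''(0),
\]
an even function of $t$. Since $|\widehat\zeta_t|^2\lesssim\min\{t^2|\omega|^4,|\omega|^2\}$, we have $E(t)=O(\tau)$. The same bound and the decay of $\widehat\varrho$ give $\langle L_jF,F\rangle=E(t)+O(t^2)$.

For a unit vector $g\in\SH_j$, \eqref{param} and \eqref{unfold} give $|\zeta_t(g)|\le\|F^{\Gamma_j}\|+O(|t|)$, where the rescaled RKHS norm satisfies
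\[
\|F^{\Gamma_j}\|^2=\sum_{\gamma\in\Gamma_j}\langle L_j(F\circ\gamma),F\rangle\le N\,\langle L_jF,F\rangle+O(t^2).
\]
Here we used Cauchy--Schwarz for the $N$ nearby images, and the kernel bound for the others. Since $t^2=o(\tau)$, the norm of $\zeta_t$ on $\SH_j$ satisfies $\|\zeta_t\|_j^2\le NE(t)+o(\tau)$, uniformly in $j$.

Let $\lambda=|\ab|/t$. On $\SH_j$ we have $\lambda\,g(t\eb)=\ab\cdot\nabla g(0)+|\ab|\,\zeta_t(g)$. By \eqref{max},
\begin{align*}
1&\ge2\lambda\,u_j(t\eb)-\lambda^2\sigma_j^2(t\eb)\\
&=2\,\ab\cdot\nabla u_j(0)-\ab^\top\Sigma_j\ab+2|\ab|\,\zeta_t(u_j-g_j^\ab)-|\ab|^2\|\zeta_t\|_j^2.
\end{align*}
As $j\to\infty$, the first two terms together tend to $\ab^\top\Sigma\ab=1$. Hence $2\,\tu(t\eb)/t\le N|\ab|E(t)+o(\tau)$. Averaging over the sign of $t$ gives $2q(t)\le N|\ab|E(t)+o(\tau)$ for $t=2^{-n}$. With \eqref{qt}, this becomes
\[
\frac{2[k(t)-k(0)]}{t^2}-k''(0)\le o(\tau).
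\]
However, the left side equals
\[
\frac1{(2\pi)^d}\int\widehat k(\omega)\Big[(\eb\cdot\omega)^2-\frac{2-2\cos(t\,\eb\cdot\omega)}{t^2}\Big]\dd\omega\ \gtrsim\ t^2\int_{|\omega|\le1/t}(\eb\cdot\omega)^4\,\widehat k(\omega)\,\dd\omega\ \gtrsim\ \tau,
\]
because the integrand is nonnegative. This contradiction completes the proof. \carre

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barrar, R.B., Loeb, H.L., and Werner, H. (1974). On the existence of optimal integration formulas for analytic functions. \emph{Numer.\ Math.}, 23.
\item Birman, M.Sh.\ and Solomyak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat.\ Sb.}, 73.
\item Dupont, T.\ and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Math.\ Comp.}, 34.
\item Graf, S.\ and Luschgy, H. (2000). \emph{Foundations of Quantization for Probability Distributions}. Springer.
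\item Husz\'ar, F.\ and Duvenaud, D. (2012). Optimally-weighted herding is Bayesian quadrature. arXiv:1204.1664.
\item Kanagawa, M., Sriperumbudur, B.K., and Fukumizu, K. (2020). Convergence analysis of deterministic kernel-based quadrature rules in misspecified settings. \emph{Found.\ Comput.\ Math.}, 20.
\item Karvonen, T., Kanagawa, M., and S\"arkk\"a, S. (2019). On the positivity and magnitudes of Bayesian quadrature weights. \emph{Stat.\ Comput.}, 29.
\item Karvonen, T.\ and Santin, G. (2026). Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488.
\item Lindgren, F., Rue, H., and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J.\ R.\ Stat.\ Soc.\ B}, 73.
\item Luschgy, H.\ and Pag\`es, G. (2015). Greedy vector quantization. \emph{J.\ Approx.\ Theory}, 198.
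\item Pronzato, L. (2021). Performance analysis of greedy algorithms for minimising a Maximum Mean Discrepancy. arXiv:2101.07564.
\item Pronzato, L.\ and Zhigljavsky, A. (2020). Bayesian quadrature, energy minimization, and space-filling design. \emph{SIAM/ASA J.\ Uncertain.\ Quantif.}, 8.
\item Pronzato, L.\ and Zhigljavsky, A. (2023). Quasi-uniform designs with optimal and near-optimal uniformity constant. \emph{J.\ Approx.\ Theory}, 294. arXiv:2112.10401.
\item Santin, G.\ and Haasdonk, B. (2017). Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation. \emph{Dolomites Res.\ Notes Approx.}, 10.
\item Schaback, R.\ and Wendland, H. (2000). Adaptive greedy techniques for approximate solution of large RBF systems. \emph{Numer.\ Algorithms}, 24.
\item Stein, E.M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\item Wenzel, T., Santin, G., and Haasdonk, B. (2021). A novel class of stabilized greedy kernel approximation algorithms: convergence, stability and uniform point distribution. \emph{J.\ Approx.\ Theory}, 262.
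\end{list}}

\end{document}
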